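# Arbitrary dynamics in social learning under graph constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reinforced choice model of Avrachenkov, Borkar, Moharir and Shah on an undirected graph. For every reinforcement exponent $\alpha\ge1$, and for the annealed scheme $\alpha\uparrow\infty$, we construct graphs and rewards on which the empirical frequencies follow any prescribed inward pointing vector field on a simplex, to any accuracy and up to a time change. This happens with positive probability under every exploration schedule allowed in the model. It happens with probability close to one if a long phase of pure exploration precedes a gradual decay. In particular, the frequencies can oscillate forever, contrary to the convergence and optimality theorems stated for the model. The threshold is exact: for fixed $\alpha<1$, all limit points are critical points of a potential.

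## I. Introduction

Popular alternatives tend to attract further users, and the alternatives on offer often depend on what was chosen last. Avrachenkov, Borkar, Moharir and Shah [1] combine these two effects in a walk on an undirected graph. A neighbor is picked with probability proportional to the $\alpha$th power of its accumulated reward, except that with a vanishing probability $\varepsilon(n)$ it is picked uniformly. The associated o.d.e. has a potential $\Psi^\alpha$. Theorem 3.2 of [1] asserts that for every $\alpha>0$ the frequencies converge a.s. to the local maxima of $\Psi^\alpha$. Theorem 4.2 there asserts that they concentrate a.s. on the best objects if $\alpha\uparrow\infty$ slowly.

We determine the range of $\alpha$ in which the potential governs the process, and show what can happen outside it.

1. For fixed $\alpha<1$ and the exploration schedules of [1], every limit point is a.s. an interior critical point of $\Psi^\alpha$ (Theorem 3.1).

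2. For fixed $\alpha\ge1$, and for $\alpha\uparrow\infty$, any inward pointing vector field on a simplex is approximately followed, after a time change, on a suitable graph (Theorem 4.3). The probability is positive for every schedule of [1]. It tends to one for gradually decaying schedules preceded by an ever longer phase of pure exploration.

3. With the same probabilities, the limit set can approximate any compact connected subset of a simplex (Corollary 5.1). For example, the share of the unique best object can swing between nearly $0$ and nearly $1$ forever.

Thus the conclusion of Theorem 3.2 of [1] fails for every $\alpha\ge1$, and that of Theorem 4.2 fails as well. Neither can be repaired by asking only for convergence. The examples fill open sets of rewards, so an assumption that holds for almost all rewards, which is how (A2) is presented in [1], cannot exclude them.

The reason is that exploration is a singular perturbation, of the kind studied in [3], [13]. It is a negligible error, as assumed in [1], while all frequencies stay bounded away from zero. For $\alpha\ge1$, however, the mass can gather on several distant nodes, between which the walk travels only by exploring. Its division among them then depends on ratios of small transition rates, and these ratios survive as $\varepsilon(n)\to0$. We show that they can be programmed.

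We briefly compare this with earlier work. For linear vertex reinforcement with a symmetric matrix, Pemantle [11] proved that the frequencies approach the union of the critical set and the set where the frozen chain is reducible. Our examples live on the analogue of the second set. Benaïm, Raimond and Schapira [5] prove convergence to the set of equilibria for $\alpha>1$, for a class of symmetric matrices on the complete graph. Neither work has exploration. The closest non-convergence result we know is Benaïm's cycling example [4], which uses a non-symmetric matrix. Our graph is undirected, and we obtain all dynamics rather than one cycle.

Universality theorems go back to Smale's work on competing species [12]. Andrade, Frongillo and Piliouras [2] proved one for deterministic replicator dynamics with a general payoff matrix. The replicator equation attached to the present model has a potential, so that source of complexity is unavailable here.

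Section II sets up the model, and Section III treats $\alpha<1$. Section IV contains the main construction, and Section V its consequences for limit sets. Section VI gives a small example. Two appendices contain the probabilistic estimates.

**Notation:** We write $|\cdot|$ for the $\ell^1$ norm and $w\circ z$ for the coordinatewise product.

| Symbol | Meaning |
|---|---|
| $\mathcal S_d$, $\bar e$ | Unit simplex in $\mathbb R^d$, and its barycenter |
| $\xi(n)$ | Object chosen at time $n$ |
| $S_u(n)$, $x_u(n)$ | Number and fraction of choices of $u$ |
| $\mu_u$, $\hat\mu_u(n)$ | Mean reward and its estimate |
| $\varepsilon(n)$, $\alpha(n)$ | Exploration probability and reinforcement exponent |
| $E(n)$ | $\sum_{k<n}\varepsilon(k)$ |

## II. Problem formulation

**Model:** There are $m$ objects, with mean rewards $\mu_u>0$. Put $S_u(n)=\#\{1\le k\le n:\xi(k)=u\}$ and $x(n)=S(n)/n$. The initial choice $\xi(0)$ is arbitrary. Successive choices of $u$ yield i.i.d. observations with mean $\mu_u$, each independent of the past. Their average up to time $n$ is $\hat\mu_u(n)$. The history up to time $n$ is $\mathcal F_n$.

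**Graphical constraints:** The objects form the node set $\mathcal V$ of a connected undirected graph with a loop at each node. Thus the neighborhood $\mathcal N(u)$ contains $u$.

**Selection policy:** For deterministic $\alpha(n)\in(0,\infty)$ and $v\in\mathcal N(\xi(n))$,
$$
\mathbb P(\xi(n+1)=v\mid\mathcal F_n)=(1-\varepsilon(n))\frac{(\hat\mu_v(n)S_v(n))^{\alpha(n)}}{\sum_{u\in\mathcal N(\xi(n))}(\hat\mu_u(n)S_u(n))^{\alpha(n)}}+\frac{\varepsilon(n)}{\#\mathcal N(\xi(n))}.\tag{1}
$$
We call the first fraction the *reinforced rule*. Where negative estimates or a zero denominator leave it undefined, any fixed convention may be used.

**Exploration schedules:** The sequence $\varepsilon(n)\in(0,1]$ is deterministic and nonincreasing. We use three classes.

- It is *standard* if $\varepsilon(n+1)=(1-c(n))\varepsilon(n)$ with $\sum c(n)=\infty$ and $nc(n)\to0$. All schedules allowed in [1] are standard. Then $\varepsilon(n)\to0$, $\varepsilon(2n)/\varepsilon(n)\to1$, and $n^\gamma\varepsilon(n)$ is eventually nondecreasing for every $\gamma>0$.
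- It is *admissible* if $\lim\varepsilon(n)<1/2$ and $n^\gamma\varepsilon(n)$ is eventually nondecreasing for some $\gamma\in(0,1/2)$. Standard schedules are admissible.
- It is a *$(\gamma,n_0)$-schedule*, where $\gamma\in(0,1/2)$, if $\varepsilon(n)=1$ for $n<n_0$, $\varepsilon(n_0)=1/2$, and $n^\gamma\varepsilon(n)$ is nondecreasing for $n\ge n_0$. An example is $\varepsilon(n)=\log n_0/(2\log n)$ for $n\ge n_0\ge e^{1/\gamma}$.

Every move along an edge at time $n$ has probability at least $\varepsilon(n)/m$. Hence, if $\mathbb P'$ is the law of a process that moves along edges by some other rule before time $n_1$ and obeys (1) afterwards, then
$$\mathbb P\ge(\varepsilon(n_1)/m)^{n_1}\,\mathbb P'.\tag{2}$$

For an integer interval $I=[k,n)$ and $\mathcal A\subset\mathcal V^2$, let $C_I(\mathcal A)$ count the $l\in I$ with $(\xi(l),\xi(l+1))\in\mathcal A$. Put
$$J_I(\mathcal A)=\sum_{l\in I}\mathbb P\big((\xi(l),\xi(l+1))\in\mathcal A\mid\mathcal F_l\big).$$
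Let $T_u$ be the number of $l\in I$ with $\xi(l)=u$. It differs by at most one from the number of arrivals at $u$, which is $C_I(\mathcal V\times\{u\})$. The following standard estimate is proved in Appendix I.

**Lemma 2.1.** *For any adapted process on $\mathcal V$ and any $n_0\ge3$, with probability at least $1-2^{m^2+2}/n_0$,*
$$|C_I(\mathcal A)-J_I(\mathcal A)|\le \frac{J_I(\mathcal A)}{\log n}+3\log^2n\tag{3}$$
*for all $\mathcal A$ and all $I=[k,n)$ with $n\ge n_0$.*

## III. Convergence analysis for $\alpha<1$

Following [1], put $f_u(x)=(\mu_ux_u)^\alpha$ and
$$\Psi^\alpha(x)=\frac1{2\alpha}\sum_u\sum_{v\in\mathcal N(u)}f_u(x)f_v(x).$$
For interior $x$, let $p^\alpha(x)$ be the chain that picks a neighbor $v$ with probability proportional to $f_v(x)$. It is irreducible and reversible, with stationary law $\pi_u(x)=x_u\partial_u\Psi^\alpha/(2\alpha\Psi^\alpha)$. Since $\sum_ux_u\partial_u\Psi^\alpha=2\alpha\Psi^\alpha$,
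$$G(x):=\langle\nabla\Psi^\alpha(x),\pi(x)-x\rangle=\frac{\sum_ux_u(\partial_u\Psi^\alpha-2\alpha\Psi^\alpha)^2}{2\alpha\Psi^\alpha}.$$
This is nonnegative, and vanishes exactly at the critical points of $\Psi^\alpha$ on $\operatorname{int}\mathcal S_m$. The usual o.d.e. argument [1], [4], [5] applies once the boundary has been excluded.

**Theorem 3.1.** *Let $\alpha(n)\equiv\alpha\in(0,1)$ and let the schedule be standard. Almost surely, the limit set of $x(n)$ is a connected set of critical points of $\Psi^\alpha$ in $\operatorname{int}\mathcal S_m$. If these critical points are isolated, $x(n)$ converges.*

*Proof.* Since $\sum\varepsilon(n)^m=\infty$, every node is visited infinitely often and $\hat\mu(n)\to\mu$ a.s. [1, Lemma 2.1].

Fix $v\in\mathcal N(u)$ and put $X_k=\max(S_v(k),1)^{-\alpha}\,\mathbb I\{\xi(k+1)=v\}$. For large $k$, a move from $u$ to $v$ has probability at least $c(S_v(k)/k)^\alpha$, for a constant $c>0$. Therefore
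$$\sum_{k<n}X_k\le1+\frac{S_v(n)^{1-\alpha}}{1-\alpha},\qquad\sum_{k<n}\mathbb E[X_k\mid\mathcal F_k]\ge cn^{-\alpha}S_u(n)-O(1).$$
As $e^{-s}\le1-s/2$ on $[0,1]$, the process $\exp\sum_{k<n}(\frac12\mathbb E[X_k\mid\mathcal F_k]-X_k)$ is a positive supermartingale. It is thus a.s. bounded, which gives
$$x_u(n)\le Cx_v(n)^{1-\alpha}+o(1).$$
By connectedness, every limit point has full support. So $x(n)$ eventually stays in a compact subset of the interior.

Let $n_{r+1}=n_r+\lceil\sqrt{n_r}\rceil$ and $x^r=x(n_r)$. Let $\tau^r$ be the empirical law of $\xi$ on $(n_r,n_{r+1}]$. Almost surely (3) holds for all large $n$, so $\tau^r=\tau^rp^\alpha(x^r)+o(1)$. Compactness and uniqueness of the stationary law give $\tau^r=\pi(x^r)+o(1)$. With $b_r=1-n_r/n_{r+1}$, we have $b_r\to0$, $\sum b_r=\infty$, and
$$|x^{r+1}-x^r|\le2b_r,\qquad\Psi^\alpha(x^{r+1})-\Psi^\alpha(x^r)=b_r(G(x^r)+o(1)).$$

It follows that $\Psi^\alpha(x^r)$ crosses each regular value downwards only finitely often. Regular values are dense by Sard's theorem, so $\Psi^\alpha(x^r)$ converges. If $G$ were positive at a limit point, each late close approach to that point would be followed by an increase of $\Psi^\alpha$ by a fixed amount, a contradiction. Finally, the limit set is connected because $x(n+1)-x(n)\to0$. ∎

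## IV. Arbitrary dynamics for $\alpha\ge1$

For $v\in(0,\infty)^d$ put
$$\Lambda^\beta_j(v)=\frac{v_j^\beta}{\sum_lv_l^\beta},\qquad\Lambda^\infty(v)=\lim_{\beta\to\infty}\Lambda^\beta(v).$$
The function $\Lambda_j^\beta$ is scale invariant, nondecreasing in $v_j$, and nonincreasing in the other coordinates.

Our graph will consist of $d$ communities with shares $z\in\mathcal S_d$. A walker leaving a community will choose the next one by a mixture of the rules $\Lambda^1(w\circ z)$, where the mixture depends on the community being left. The first lemma shows that such mixtures can produce any drift. For $r\in\mathbb R^d$ and $w\in(0,\infty)^d$, define
$$V_{r,w}(z)=\langle r,z\rangle\big(\Lambda^1(w\circ z)-z\big).$$

**Lemma 4.1.** *On a compact subset of $\operatorname{int}\mathcal S_d$, every continuous field $F$ with $\sum_jF_j=0$ is a uniform limit of finite sums of fields $V_{r,w}$ with $r\in[0,\infty)^d$.*

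*Proof.* Write $\mathcal R[f]=z\circ f-\langle z,f\rangle z$. Then $\mathcal R[\mathbf 1]=0$ and
$$V_{r,w}=\frac{\langle r,z\rangle}{\langle w,z\rangle}\mathcal R[w].$$
Let $\mathcal L$ be the closed linear span of these fields, with no sign condition on $r$. For $v\in\mathbb R^d$ and small $s$,
$$V_{r,\mathbf 1+sv}=\sum_{p\ge0}(-1)^ps^{p+1}\langle r,z\rangle\langle v,z\rangle^p\,\mathcal R[v].$$
Differentiating at $s=0$ shows that each coefficient lies in $\mathcal L$. Powers of linear forms span the polynomials. Hence $\langle r,z\rangle\mathcal R[\nabla\Phi]\in\mathcal L$ for every $r$ and every polynomial $\Phi$ on $\mathbb R^d$.

Every polynomial map $f:\mathbb R^d\to\mathbb R^d$ satisfies
$$f=\nabla\langle z,f\rangle-\sum_kz_k\nabla f_k.$$
(Such decompositions into weighted gradients are familiar from the theory of aggregate demand [7].) Since $\langle\mathbf 1,z\rangle=1$, we get $\mathcal R[f]\in\mathcal L$. Now $F=\mathcal R[f]$ for the continuous map $f_j=F_j/z_j$, so $F\in\mathcal L$ by the Weierstrass theorem.

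It remains to make the coefficients nonnegative. Given a finite sum $\sum_tV_{r^t,w^t}$, append one term with $r=0$ so that $\sum_tw^t$ is a multiple of $\mathbf 1$. Then $\sum_tV_{w^t,w^t}=\mathcal R[\sum_tw^t]=0$. So replacing each $r^t$ by $r^t+Cw^t$ leaves the sum unchanged, and these vectors are positive for large $C$. ∎

The next lemma converts the rule with exponent $\alpha\ge1$ into the rule with exponent one.

**Lemma 4.2.** *Let $\alpha\in[1,\infty]$ and $a,\kappa\in(0,1)$. Let $\nu$ be a finitely supported probability measure on $(0,\infty)^d$. For all large $N$ there are $w^1,\dots,w^N\in(0,\infty)^d$ and a neighborhood $\mathcal U$ of $\alpha$ in $[1,\infty]$ such that*
$$\frac1N\sum_{g=1}^N\inf_{\beta\in\mathcal U}\Lambda_j^\beta(w^g\circ z)\ge\int\Lambda^1_j(w\circ z)\,\nu(dw)-\kappa\tag{4}$$
*for all $j$ and all $z\in[a/2,1]^d$.*

*Proof.* There is a positive random vector $X$ with
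$$\mathbb E\,\Lambda^\alpha(X\circ v)=\Lambda^1(v)\quad\text{for all }v.\tag{5}$$
This is the known stable mixture representation of the logit rule [6], [9], and we recall its proof. Let $U_1,\dots,U_d$ be independent standard exponentials. For $\alpha=1$ take $X=\mathbf 1$, and for $\alpha=\infty$ take $X_j=1/U_j$.

Otherwise take $X_j=Y_j^{1/\alpha}$, where the $Y_j$ are i.i.d., independent of $U$, and satisfy $\mathbb Ee^{-sY_j}=e^{-s^{1/\alpha}}$. Given $Y$, the $j$th of the variables $U_l/(Y_lv_l^\alpha)$ is the smallest with probability $\Lambda_j^\alpha(X\circ v)$. Unconditionally, their $(1/\alpha)$th powers are independent exponentials with rates $v_l$. This proves (5).

Call the integral in (4) $q_j(z)$. For each $j$ and $z$, choose a positive vector $z'$ with
$$z'_j<z_j,\qquad z'_l>z_l\ \ (l\ne j),\qquad q_j(z')>q_j(z)-\kappa/2.$$
These conditions are open in $z$, so finitely many pairs $(j,z')$ suffice.

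Draw the $w^g$ as independent copies of $X\circ w$, with $w\sim\nu$ independent of $X$. By (5) and the strong law, a.s. for all large $N$ we have $N^{-1}\sum_g\Lambda_j^\alpha(w^g\circ z')>q_j(z')-\kappa/2$ for each of these pairs. By continuity in $\beta$, this persists with the infimum over a small $\mathcal U$ inside the sum. Finally, $\Lambda^\beta_j(w^g\circ z)\ge\Lambda_j^\beta(w^g\circ z')$ by monotonicity. ∎

Call $F:\mathcal S_d\to\mathbb R^d$ *inward* if it is continuous, $\sum_jF_j=0$, and $F_j(z)>0$ whenever $z_j=0$. A sequence $y(n)$ *$\delta$-follows* $F$ if there is a continuous piecewise linear curve $\bar z:[0,\infty)\to\mathcal S_d$ with
$$|\bar z(0)-\bar e|\le\delta,\qquad|\dot{\bar z}-F(\bar z)|\le\delta\ \text{ a.e.},\qquad|y(n)-\bar z(t(n))|\le\delta\quad(n\ge n_0).$$
Here $t(n)$ is some deterministic increasing clock with $t(n_0)=0$, $t(n)=\Theta(\log n)$ and $t(n+1)-t(n)\to0$. We can now state the main result.

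**Theorem 4.3.** *Let $d\ge2$ and let $F$ be inward on $\mathcal S_d$. Let $\delta>0$, $\alpha\in[1,\infty]$ and $\bar\mu_1,\dots,\bar\mu_d>0$. There exist*

- *a connected undirected graph with loops, a partition $\mathcal V_1,\dots,\mathcal V_d$ of its nodes, and "hubs" $h_i\in\mathcal V_i$, and*
- *rewards $\mu^*$ with $\mu^*_{h_i}=\bar\mu_i$ and all other entries below $\frac12\min_i\bar\mu_i$,*

*such that the following holds for all $\mu$ in a neighborhood of $\mu^*$. Suppose $\alpha(n)\to\alpha$ and $\alpha(n)\ge1$ eventually. Consider the conclusion*
$$y(n):=\Big(\sum_{u\in\mathcal V_i}x_u(n)\Big)_{i\le d}\ \ \delta\text{-follows }F,\qquad\sum_{u\text{ not a hub}}x_u(n)=O(\varepsilon(n)).\tag{6}$$

*(i) For each $\gamma\in(0,1/2)$, (6) holds with probability tending to one as $n_0\to\infty$, uniformly over $(\gamma,n_0)$-schedules.*

*(ii) For every admissible schedule, (6) holds with positive probability.*

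*Proof.* **The target chain.** Choose $0<a\le1/(4d)$, and decrease $\delta$ if necessary, so that $\delta\le a$ and
$$F_j(z)>\delta\quad\text{whenever }z_j\le4a.\tag{7}$$
Let $\mathcal S_d^a=\{z\in\mathcal S_d:\min_jz_j\ge a\}$. Lemma 4.1 gives finitely many $w^t$ and $r^t\ge0$ such that the vectors $B_i(z)=\sum_tr_i^t(\Lambda^1(w^t\circ z)-z)$ satisfy
$$\Big|\sum_iz_iB_i(z)-F(z)\Big|\le\delta/4\quad\text{on }\mathcal S_d^a.\tag{8}$$
Put $M=1+2\max_i\sum_tr_i^t$, so that $|B_i|\le M$. Put $\eta=\delta/(8M^2)$. Let $\nu_i$ give mass $\eta r_i^t$ to each $w^t$ and the remaining mass to $\mathbf 1$. Define a stochastic matrix $Q(z)$ by its rows:
$$Q_i(z)=\int\Lambda^1(w\circ z)\,\nu_i(dw)=z+\eta B_i(z).\tag{9}$$

We next choose, in this order, $\kappa$ small, $N\ge1/\kappa$ large, $\lambda$ small and $n_0$ large. Only $n_0$ depends on $\gamma$, the sequence $\alpha(n)$ and the law of the observations. *In this proof and in Appendix II, the constants in $O(\cdot)$ depend only on $d$ and $a$.*

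**The graph.** Community $\mathcal V_i$ consists of a clique $\mathcal C_i$ and $N$ further nodes called *gates*. The clique consists of the hub $h_i$ and of *ports*. Each port is adjacent to exactly one gate. A gate $g\in\mathcal V_i$ is adjacent to $N_{gj}$ ports of $\mathcal C_j$, where $N_{gi}=N$ and $N_{gj}=1$ for $j\ne i$. Apart from the loops there are no other edges.

Each clique therefore has
$$K=1+N(N+d-1)$$
nodes. The neighborhoods of hubs, ports and gates have sizes $K$, $K+1$ and $N+d$ respectively.

Apply Lemma 4.2 to each $\nu_i$, with a common $N$ and $\mathcal U$. Assign the resulting vectors $w^g$ to the gates of $\mathcal V_i$. Set
$$\mu^*_{h_j}=\bar\mu_j,\qquad\mu_g^*=\lambda^2,\qquad\mu_v^*=\lambda w_j^gN_{gj}^{-1/\alpha}\ \text{ for a port }v\in\mathcal C_j\text{ adjacent to }g.$$
We allow any $\mu$ with $|\mu_u/\mu_u^*-1|<\kappa$ for all $u$.

The design is that ports are visited almost only through exploration within their own clique, so their counts record that clique's share. Gates are entered almost only from their own community, and they compare these records.

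**The good event.** Fix a $(\gamma,n_0)$-schedule and define the weighted shares
$$z_i(n)=\frac1{E(n)}\sum_{k<n}\varepsilon(k)\,\mathbb I\{\xi(k)\in\mathcal V_i\}.$$
Let $\Omega$ be the event that

- the bounds (3) hold for all $n\ge n_0$;
- $y(n_0)$ and $z(n_0)$ are within $\kappa$ of $\bar e$;
- $|\hat\mu_u(n)/\mu_u^*-1|\le2\kappa$ for all $u$ and all $n\ge n_0$.

Until time $n_0$ the process is a simple random walk, whose stationary law gives mass $1/d$ to each community. Lemma 2.1, the ergodic theorem for this walk, and the strong law for the observations show that $\mathbb P(\Omega)\to1$, uniformly over the schedules.

Appendix II shows that on $\Omega$ the graph implements $Q$, in the following sense.

**Lemma 4.4.** *Let $n\ge n_0$ and $n'=\lceil(1+\kappa)n\rceil$. Suppose that $\Omega$ occurs and that $y(k),z(k)\in\mathcal S_d^a$ for $n_0\le k\le n'$. Then the total frequency of non-hubs at each such time $k$ is $O(\varepsilon(k))$. Moreover, the fractions $\tau_i$ of $[n,n')$ spent in $\mathcal V_i$ satisfy*
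$$|\tau-\tau Q(z(n))|=O(\kappa).$$

**Following the field.** In the setting of the lemma, write $y=y(n)$ and $z=z(n)$. By (9),
$$\tau=z+\eta\sum_i\tau_iB_i(z)+O(\kappa).$$
Hence $|\tau-z|\le\eta M+O(\kappa)$. Substituting this back and using (8),
$$|\tau-z-\eta F(z)|\le\eta\delta/4+\eta^2M^2+O(\kappa)=3\eta\delta/8+O(\kappa).$$

On $[n,n')$ the schedule varies by a factor $1+O(\kappa)$. So
$$y(n')=y+b(\tau'-y),\qquad z(n')=z+b'(\tau''-z),$$
where $\tau',\tau''=\tau+O(\kappa)$, $b=1-n/n'$ and $b'=1-E(n)/E(n')$. Since $E(n)/n$ is nonincreasing, $0<b'\le b\le2\kappa$. For small $\kappa$,
$$|\tau'-z|\le\delta/4,\qquad|\tau''-z|\le\delta/4,\qquad|\tau''-z-\eta F(z)|\le\eta\delta/2.\tag{10}$$

Let $n_{r+1}=\lceil(1+\kappa)n_r\rceil$. We show by induction that $y(k),z(k)\in\mathcal S_d^a$ for $n_0\le k\le n_r$, and that
$$\min_jz_j(n_r)\ge3a,\qquad|y(n_r)-z(n_r)|\le\delta/2.$$
This holds for $r=0$ on $\Omega$. Suppose it holds for $r$. During the next window both sequences move by at most $4\kappa$, so they stay in $\mathcal S_d^a$ and (10) applies with $n=n_r$.

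A coordinate $z_j>4a$ remains above $3a$. A coordinate $z_j\le4a$ increases, by (7) and (10). Finally,
$$y(n')-z(n')=(1-b)(y-z)+b(\tau'-z)-b'(\tau''-z)$$
has norm at most $\delta/2$. This completes the induction.

Take $t(n)=\eta\log(E(n)/E(n_0))$. This is a clock of the required kind, since $\frac12\sqrt n\le E(n)\le n$. Let $\bar z$ interpolate linearly between the values $z(n_r)$ at the times $t(n_r)$. Its slope on a window is $(1+O(\kappa))(\tau''-z)/\eta$. By (10) and the uniform continuity of $F$, this is within $\delta$ of $F(\bar z)$ when $\kappa$ is small. Also $|y(n)-\bar z(t(n))|\le\delta/2+8\kappa\le\delta$. Together with Lemma 4.4, this proves (i).

**Removing the initial phase.** Let $\varepsilon$ be admissible with exponent $\gamma'$. Choose $\gamma\in(\gamma',1/2)$ and $n_0$ large. Define $\varepsilon'(n)=1$ for $n<n_0$, and
$$\varepsilon'(n)=\max\{\varepsilon(n),\tfrac12(n_0/n)^\gamma\}\quad(n\ge n_0).$$
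This is a $(\gamma,n_0)$-schedule that eventually equals $\varepsilon$. Part (ii) now follows from (i) and (2). ∎

## V. Limit sets

Identify $\mathcal S_d$ with the face of $\mathcal S_m$ spanned by the hubs.

**Corollary 5.1.** *Let $d\ge3$, let $\Gamma\subset\mathcal S_d$ be nonempty, compact and connected, and let $\rho>0$. One can choose $F$ and $\delta$ in Theorem 4.3 so that, whenever (6) holds and $\varepsilon(n)\to0$, the limit set of $x(n)$ lies in $\mathcal S_d$ and is within Hausdorff distance $\rho$ of $\Gamma$.*

*Proof.* Let $\mathcal O$ be the set of points of $\operatorname{int}\mathcal S_d$ at distance less than $\rho/2$ from $\Gamma$. It is open and connected. Choose a finite set $P\subset\mathcal O$ that comes within $\rho/2$ of every point of $\Gamma$.

Start with a smooth field that equals $\bar e-z$ outside a small ball in $\mathcal O$ and has an asymptotically stable periodic orbit inside the ball. On a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on $k$-tuples of distinct points [10]. Transport the field by such a diffeomorphism of $\mathcal O$ so that the orbit, now called $\Sigma$, contains $P$. Then $\Sigma$ is within Hausdorff distance $\rho/2$ of $\Gamma$.

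If $\bar e\notin\Sigma$, the component of $\operatorname{int}\mathcal S_d\setminus\Sigma$ containing $\bar e$ meets the basin of $\Sigma$. A second diffeomorphism, supported in that component, moves a point of the basin to $\bar e$. We obtain a smooth inward field $F$, with flow $\phi_t$, for which $\bar e$ lies in the basin of $\Sigma$.

Choose $\sigma<\rho/8$ so that the closed $2\sigma$-neighborhood $\mathcal B$ of $\Sigma\cup\{\bar e\}$ lies in the basin. Attraction is uniform on $\mathcal B$. So there is $H$ such that $\phi_{[H,2H]}(z)$ is within Hausdorff distance $\sigma$ of $\Sigma$ for all $z\in\mathcal B$. For small $\delta\le\sigma$, Gronwall's inequality gives
$$|\bar z(s+t)-\phi_t(\bar z(s))|\le\sigma\qquad(s\ge0,\ 0\le t\le2H).$$
By induction, $\bar z(kH)\in\mathcal B$ for all $k\ge0$, and $\bar z([(k+1)H,(k+2)H])$ is within Hausdorff distance $2\sigma$ of $\Sigma$. Since $t(n+1)-t(n)\to0$, the limit set of $y(n)$ is within Hausdorff distance $2\sigma+\delta<\rho/2$ of $\Sigma$. By (6), $x(n)$ has the same limit set. ∎

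Take $d=3$, $\rho$ small and $\bar\mu=(1,\rho,\rho)$, so that $h_1$ is the unique best object. Each of the following occurs on a suitable graph, with the probabilities in Theorem 4.3.

- With $\Gamma=\mathcal S_3$, we get $\liminf x_{h_1}(n)\le\rho$ and $\limsup x_{h_1}(n)\ge1-\rho$.
- With $\Gamma=\{(0,1,0)\}$, the long run average reward is an $O(\rho)$ fraction of the best reward.
- With $\Gamma=\{\bar e\}$ and fixed $\alpha\ge1$, no limit point is a local maximum of $\Psi^\alpha$. Indeed, on the face spanned by the hubs, $\Psi^\alpha=\frac1{2\alpha}\sum_i(\mu_{h_i}x_{h_i})^{2\alpha}$ is strictly convex.

## VI. A small example

Our construction gives no useful bound on the size of the graph. Its mechanism is already visible on the path $1-2-3-4$ used in the experiments of [1]. It is observed there that the $\epsilon$-greedy bandit rule divides its time equally between the two ends. The reinforced scheme can do the same.

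**Proposition 6.1.** *On this path, with any rewards, any standard schedule and $\liminf\alpha(n)>1$, we have $x(n)\to(\frac12,0,0,\frac12)$ with positive probability.*

*Proof.* By (2) we may prescribe the first $n_0$ moves. Choose them so that all counts are at least $\sqrt{n_0}$ and so that, at $n=n_0$,
$$S_1(n),S_4(n)\ge n/3,\qquad S_2(n),S_3(n)\le4n\varepsilon(n).\tag{11}$$
For large $n_0$, with probability close to one, (3) holds and all estimates stay within a factor two of their means from time $n_0$ on.

Suppose (11) holds at some $n\ge n_0$, and write $\varepsilon=\varepsilon(n)$. Every neighborhood contains $1$ or $4$. So during $[n,2n)$, as long as $S_2,S_3\le6n\varepsilon$, the reinforced rule selects $2$ or $3$ with probability $o(\varepsilon)$. By (3), each of these counts gains at most $(\frac12+o(1))n\varepsilon$. Thus both stay below $5n\varepsilon$ throughout.

On any interval $[n,k)$ with $k\le2n$, (3) now gives
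$$T_2=\varepsilon T_1/2+o(\varepsilon n),\qquad T_3=\varepsilon T_4/2+o(\varepsilon n).$$
The numbers of moves $2\to3$ and $3\to2$ are $\varepsilon T_2/3+o(\varepsilon^2n)$ and $\varepsilon T_3/3+o(\varepsilon^2n)$. They differ by at most one. Hence $T_1$ and $T_4$ both equal $(k-n)/2+o(n)$. This restores (11) at time $2n$, and iteration gives the limit. ∎

## Appendix I

**Proof of Lemma 2.1:** We use the usual exponential bound, as in [8]. Put $\theta=1/\log n\le1$. Since $e^{\pm\theta}-1\le\pm\theta+\theta^2$, successive conditioning gives
$$\mathbb E\exp\big(\pm\theta(C_I-J_I)-\theta^2J_I\big)\le1.$$
By Markov's inequality, (3) fails for a given $I$ and $\mathcal A$ with probability at most $2n^{-3}$. Sum over $0\le k<n$, over $n\ge n_0$, and over the $2^{m^2}$ sets $\mathcal A$. ∎

## Appendix II

**Proof of Lemma 4.4:** We work on $\Omega$. For $n_0\le k\le n$ we have $\varepsilon(k)\le\varepsilon(n)(n/k)^\gamma$. Together with $\varepsilon(n_0)=1/2$, this gives
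$$E(n)\le n_0+2n\varepsilon(n)\le4n\varepsilon(n),\qquad n\varepsilon(n)^2\ge\tfrac14n^{1-2\gamma}.\tag{12}$$

Call $I=[k,n)$ *long* if $n\ge n_0$ and $n-k\ge\kappa n/2$. For such an interval, $E_I:=\sum_{l\in I}\varepsilon(l)\ge\kappa n\varepsilon(n)/2$. If $n_0$ is large, (3) and (12) therefore give
$$C_I(\mathcal A)=(1+O(\kappa))J_I(\mathcal A)+O\big(\kappa\varepsilon(n)E_I/K^2\big).\tag{13}$$
The last term also absorbs errors of size one. We further take $n_0$ so large that $\alpha(k)\in\mathcal U$ and $N^{|1/\alpha(k)-1/\alpha|}\le1+\kappa$ for all $k\ge n_0$.

**Step 1: regular steps.** Call step $k$ *regular* if its conditional transition law has the following properties.

- From a node of a clique, each neighbor other than the hub is chosen with probability between $\varepsilon(k)/(K+1)$ and $\varepsilon(k)(K^{-1}+K^{-2})$. The hub is chosen with probability at least $1/(2K)$.
- From a gate, the loop is taken with probability at most $1/N$.

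All steps before $n_0$ are regular. We claim that, for small $\lambda$, a step $k\ge n_0$ is regular provided all hubs $h$, ports $v$ and gates $g$ satisfy
$$S_h(k)\ge\frac{ak}{8K},\qquad\frac{aE(k)}{2K}\le S_v(k)\le E(k),\qquad S_g(k)\le E(k).\tag{14}$$
Indeed, (12) and (14) give, for every non-hub $u$,
$$\frac{\hat\mu_uS_u}{\hat\mu_hS_h}\le C_1\lambda\,\varepsilon(k),\qquad\frac{\hat\mu_gS_g}{\hat\mu_vS_v}\le C_1\lambda.$$
Here $C_1$ depends only on $a$, $K$, $\bar\mu$ and the $w^g$. Fix $\lambda<1$ so that $C_1\lambda\le K^{-2}$ and all non-hub entries of $\mu^*$ are below $\frac12\min_i\bar\mu_i$.

Since $\alpha(k)\ge1$, raising these ratios to the power $\alpha(k)$ cannot increase them. So within a clique the reinforced rule picks each non-hub with probability at most $\varepsilon(k)/K^2$, and the hub with probability at least $1/2$. At a gate it takes the loop with probability at most $1/N$. The claim follows from (1).

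**Step 2: visits to ports and gates.** Let $I$ be a long interval of regular steps, and put
$$Z_{I,j}=\sum_{l\in I}\varepsilon(l)\,\mathbb I\{\xi(l)\in\mathcal V_j\}.$$
Let $s$ be the largest $T_v$ over ports, and $s'$ the largest $T_g$ over gates. A port is entered from its clique or from its single gate. A gate is entered by its loop or from one of its $N+d-1\le K/N$ ports. So (13) gives
$$s=O(E_I/K+s'),\qquad s'=O\big((s+s')/N+E_I/K^2\big).$$
For large $N$, these imply $s'=O(E_I/(NK))$. The total time at gates is then $O(E_I/K)$. Applying (13) again to the arrivals at a port $v\in\mathcal C_j$, we obtain
$$T_v=\frac{Z_{I,j}+O(\kappa)E_I}{K},\qquad T_g=O\Big(\frac{E_I}{NK}\Big).\tag{15}$$

**Step 3: all steps up to $n'$ are regular.** Let $n,n'$ now be as in the lemma. Let $n_0\le k\le n'$, and suppose that all steps before $k$ are regular. Apply (15) to $[0,k)$. Since $z_j(k)\ge a$,
$$S_v(k)=(1+O(\kappa))\frac{z_j(k)E(k)}K\ \ \text{ for ports }v\in\mathcal C_j,\qquad S_g(k)=O\Big(\frac{E(k)}{NK}\Big).\tag{16}$$
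Since $y_j(k)\ge a$, at least $ak/2$ of these steps start in $\mathcal C_j$. Each leads to $h_j$ with probability at least $1/(2K)$. Hence $S_{h_j}(k)\ge ak/(8K)$ by (13).

Thus (14) holds and step $k$ is regular. By induction, all steps up to $n'$ are regular and (16) holds for $n_0\le k\le n'$. Summing (16) over ports and gates and using (12) proves the first assertion of the lemma.

**Step 4: balance of flows.** Let $I=[n,n')$, which is long. Put
$$L=n'-n,\qquad\varepsilon=\varepsilon(n),\qquad z=z(n),\qquad W=\varepsilon^2LN^2/K^2.$$
Throughout $I$ we have $\varepsilon(k)=(1+O(\kappa))\varepsilon$ and $z(k)=z+O(\kappa)$. By (15), each port $v\in\mathcal C_j$ has
$$T_v=\frac{\varepsilon L}K(\tau_j+O(\kappa)).$$
From a port, its gate is chosen with probability $(1+O(\kappa))\varepsilon/K$. The clique has $K-1=(1+O(\kappa))N^2$ ports. So (13) gives
$$\#\{\text{exits from }\mathcal C_j\}=W(\tau_j+O(\kappa)).\tag{17}$$
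A gate $g\in\mathcal V_i$ has $N$ ports in $\mathcal C_i$ and only $d-1$ others. Its loop contributes at most $T_g/N$ to the sum of the conditional probabilities of arriving at $g$. Thus (13) also gives
$$T_g=\frac WN(\tau_i+O(\kappa)).\tag{18}$$

Suppose the walk is at this gate at time $k\in I$. By (16) and the choice of rewards, the total reinforced weight of its ports in $\mathcal C_l$ is
$$N_{gl}\Big[(1+O(\kappa))\lambda w_l^gN_{gl}^{-1/\alpha}z_l\frac{E(k)}K\Big]^{\alpha(k)}=\Big[(1+O(\kappa))\frac{\lambda E(k)}K\,w_l^gz_l\Big]^{\alpha(k)}.$$
The errors sit inside a possibly large power, so we use monotonicity. Let $z^{(j)}\in[a/2,1]^d$ be $z$ with its $j$th coordinate multiplied by $1-C\kappa$, where $C=C(d,a)$ is large enough. Given that it leaves the gate, the reinforced rule enters $\mathcal C_j$ with probability at least
$$\ell_{gj}:=\inf_{\beta\in\mathcal U}\Lambda_j^\beta(w^g\circ z^{(j)}).$$
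This bound does not depend on $k$. An exploratory move enters $\mathcal C_i$ with probability $1-O(\kappa)$. So the probability of moving from $g$ into $\mathcal C_j$ is at least
$$\varepsilon\,\mathbb I\{i=j\}+(1-\varepsilon)\ell_{gj}-O(\kappa).$$

For every $w$ we have $\Lambda_j^1(w\circ z^{(j)})\ge(1-C\kappa)\Lambda^1_j(w\circ z)$. By (4) and (9), the average of $\ell_{gj}$ over the gates of $\mathcal V_i$ is therefore at least $Q_{ij}(z)-O(\kappa)$. Combining this with (18) and (13),
$$\#\{\text{entries into }\mathcal C_j\}\ge W\big(\varepsilon\tau_j+(1-\varepsilon)(\tau Q(z))_j-O(\kappa)\big).\tag{19}$$

Entries and exits differ by at most one, and $\varepsilon\le1/2$. Hence (17) and (19) give $\tau_j\ge(\tau Q(z))_j-O(\kappa)$ for every $j$. Both $\tau$ and $\tau Q(z)$ are probability vectors, so $|\tau-\tau Q(z)|=O(\kappa)$. ∎

## References

[1] K. Avrachenkov, V. S. Borkar, S. Moharir and S. M. Shah, "Dynamic social learning under graph constraints," *IEEE Trans. Control Netw. Syst.* 9(3), 1435–1446, 2022. Theorem numbers refer to arXiv:2007.03983.

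[2] G. P. Andrade, R. Frongillo and G. Piliouras, "Learning in matrix games can be arbitrarily complex," *Proc. COLT*, 2021. arXiv:2103.03405.

[3] K. Avrachenkov, J. A. Filar and P. G. Howlett, *Analytic Perturbation Theory and Its Applications*, SIAM, 2013.

[4] M. Benaïm, "Vertex-reinforced random walks and a conjecture of Pemantle," *Ann. Probab.* 25, 361–392, 1997.

[5] M. Benaïm, O. Raimond and B. Schapira, "Strongly vertex-reinforced-random-walk on a complete graph," *ALEA* 10, 2013. arXiv:1208.6375.

[6] N. S. Cardell, "Variance components structures for the extreme-value and logistic distributions with application to models of heterogeneity," *Econometric Theory* 13, 1997.

[7] P.-A. Chiappori and I. Ekeland, "Aggregation and market demand: an exterior differential calculus viewpoint," *Econometrica* 67, 1999.

[8] D. Freedman, "Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product," *Ann. Probab.* 1, 1973.

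[9] P. Hougaard, "A class of multivariate failure time distributions," *Biometrika* 73, 1986.

[10] P. W. Michor and C. Vizman, "$n$-transitivity of certain diffeomorphism groups," *Acta Math. Univ. Comenianae* 63, 1994.

[11] R. Pemantle, "Vertex-reinforced random walk," *Probab. Theory Related Fields* 92, 1992. arXiv:math/0404041.

[12] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.* 3, 1976.

[13] H. P. Young, "The evolution of conventions," *Econometrica* 61, 1993.
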